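# EXTENSION OF LIPSCHITZ AND HÖLDER MAPS INTO UNIFORMLY CONVEX METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove extension theorems for maps into a complete $p$-uniformly convex metric space with parameter $C$, assuming neither Busemann convexity nor a Lipschitz barycenter map. We first show that a $q/p$-Hölder map on any subset of a $q$-uniformly smooth normed space with parameter $S$ extends to the whole space, its constant being multiplied by at most $(S/C)^{1/p}$. For $p=q=2$ this is a Lipschitz extension theorem. It contains Kirszbraun's theorem, gives the bound conjectured by Naor, Peres, Schramm and Sheffield for maps from $L^r$ into $L^s$, $1<s\le 2\le r<\infty$, and shows that complete $2$-uniformly convex metric spaces satisfy a quadratic isoperimetric inequality. We then prove a corresponding theorem for domains of Markov type $q$, provided that the map sends bounded sets to relatively compact sets.

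2020 *Mathematics Subject Classification.* Primary 54C20, 51F30; Secondary 46B85, 47J25.

*Key words and phrases.* $p$-uniformly convex metric space, Lipschitz extension, resolvent, barycenter, Markov type.

## 1. Introduction

In a Hilbert space $H$, the distance from a point to the points of a segment is given by the identity

$$\|z-(1-t)x-ty\|^2=(1-t)\|z-x\|^2+t\|z-y\|^2-t(1-t)\|x-y\|^2. \tag{1.1}$$

Two basic facts rest on (1.1). One is that a proper convex lower semicontinuous function has a well-defined resolvent. The other is Kirszbraun's theorem [8]: a Lipschitz map from a subset of a Hilbert space into $H$ extends to the whole space with the same constant. In a $p$-uniformly convex metric space $(M,d)$ [9, 18, 20], the identity (1.1) is replaced by the inequality

$$d(z,\gamma(t))^p\le(1-t)d(z,x)^p+td(z,y)^p-Ct(1-t)d(x,y)^p, \tag{1.2}$$

where $\gamma$ is a geodesic from $x$ to $y$. It is natural to ask how much of the Hilbert space theory follows from (1.2) alone.

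The first fact does follow. Choi and Ji [4] showed that the $p$-resolvent

$$J_\lambda^\varphi(x)=\operatorname*{argmin}_{z\in M}\Big\{\varphi(z)+\frac1{2\lambda}d(z,x)^p\Big\}$$

is well defined and satisfies

$$C\,d(z,J_\lambda^\varphi(x))^p\le d(z,x)^p-2\lambda\big(\varphi(J_\lambda^\varphi(x))-\varphi(z)\big).$$

For $C<1$ this estimate loses a factor at each application, and their convergence theorems for the proximal point algorithm assume a bounded space and large steps. For recent work on optimization in these spaces, see [13].

The second fact has been generalized under further hypotheses on the target. Lang and Schroeder [11] treated spaces with curvature bounds, in particular maps from Hilbert spaces into complete CAT(0)-spaces. Ball [2] treated maps from spaces of Markov type $2$ into $2$-uniformly convex Banach spaces, and Naor [16] gave Hölder versions. Using Ball's theorem, Naor, Peres, Schramm and Sheffield [17] extended Lipschitz maps from subsets of $L^r$ into $L^s$, $1<s\le2\le r<\infty$, with the factor $24\sqrt{(r-1)/(s-1)}$, and conjectured that the number $24$ can be removed. For nonlinear targets, the theorems of Ohta [21] and of Mendel and Naor [15] require a barycenter map which is Lipschitz for a Wasserstein distance. The estimate for barycenters that comes directly from (1.2) is only of Hölder type. For a general $2$-uniformly convex metric space, we know of no earlier proof even that a Lipschitz loop bounds a Lipschitz disc.

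Our aim is to show that no further hypothesis on the target is needed. Let $M$ be complete and $p$-uniformly convex with parameter $C$, and let $X$ be a $q$-uniformly smooth normed space with parameter $S$. We prove in Theorem 3.5 that every map $f:A\to M$, $A\subseteq X$, with $d(f(a),f(b))\le L\|a-b\|^{q/p}$ has an extension $F:X\to M$ with

$$d(F(x),F(x'))\le (S/C)^{1/p}L\,\|x-x'\|^{q/p}.$$

For $p=q=2$ this proves the conjecture of [17], and it shows that $M$ is Lipschitz connected in all dimensions. In Theorem 4.4 we replace $X$ by any metric space of Markov type $q$, assuming that $f$ maps bounded sets to relatively compact sets. Geodesics are not used in either proof. The theorems therefore also apply, with $p=4$, to the Heisenberg group, which has no Lipschitz barycenter map.

In Theorem 3.5 each value $F(x)$ is obtained from a single variational problem, so that the factor $1/C$ is lost only once. For a Hilbert domain and $p=2$, a resolvent suffices. Variational proofs of Kirszbraun's theorem between Hilbert spaces can be found in [1, 23]. For other domains, our variational problem is modelled on the forward-backward martingale decomposition of Lyons and Zheng [14], which was applied to extension problems in [17]. The proof of Theorem 4.4 uses Markov chains as in [2, 15], with a fixed point argument in place of their duality and averaging.

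The plan of the paper is the following. Section 2 contains definitions and examples. In Section 3, we prove the extension theorem for uniformly smooth domains and derive its geometric consequences. In Section 4, we treat domains of Markov type.

## 2. Uniformly convex and uniformly smooth spaces

Throughout, $2\le p<\infty$, $0<C\le1$, and $(M,d)$ is a nonempty **complete** metric space. It is *$p$-uniformly convex with parameter $C$* if any two points are joined by a geodesic and, for every constant speed geodesic $\gamma:[0,1]\to M$ from $x$ to $y$ and every $t\in[0,1]$, the point $w=\gamma(t)$ satisfies

$$d(z,w)^p\le(1-t)d(z,x)^p+td(z,y)^p-Ct(1-t)d(x,y)^p\qquad\text{for all }z\in M. \tag{2.1}$$

We shall need less. We say that $M$ satisfies the *$p$-semiparallelogram law with parameter $C$* if for all $x,y\in M$ and $t\in[0,1]$ there is some $w\in M$ for which (2.1) holds. Every $p$-uniformly convex metric space satisfies this law with the same parameter.

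*Remark* 2.1. A *barycenter map* assigns a point $\beta(\mu)\in M$ to each finitely supported probability measure $\mu$, with $\beta(\delta_x)=x$. In [15], $M$ is called *$p$-barycentric* with constant $K\ge1$ if it has a barycenter map such that

$$d(z,\beta(\mu))^p+K^{-p}\int d(\beta(\mu),y)^p\,d\mu(y)\le\int d(z,y)^p\,d\mu(y)\qquad\text{for all }z\text{ and }\mu.$$

Taking $w=\beta((1-t)\delta_x+t\delta_y)$, we see that such a space satisfies the $p$-semiparallelogram law with parameter $2^{1-p}K^{-p}$.

**Example 2.2.** Complete CAT(0)-spaces are $2$-uniformly convex with $C=1$. Complete CAT($\kappa$)-spaces of diameter less than $\pi/(2\sqrt\kappa)$, $\kappa>0$, are $2$-uniformly convex with some $C>0$ [20], and they need not be Busemann convex. For $1<s\le2$, the spaces $L^s$, the Schatten classes $\mathcal S_s$ [3] and the positive cones $\Delta_s$ of [4, Example 2.6] (see [5]) are $2$-uniformly convex with $C=s-1$. For $p\ge2$, the space $L^p$ is $p$-uniformly convex [9].

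**Example 2.3.** Let $E$ be a complex Hilbert space. The Heisenberg group $\mathbb H(E)$ is $E\times\mathbb R$ with the product

$$(v,s)(v',s')=(v+v',\,s+s'+2\operatorname{Im}\langle v,v'\rangle).$$

Put $N(v,s)=|v|^4+s^2$. Then $d(x,y)=N(x^{-1}y)^{1/4}$ is a metric [6], and it is complete. We claim that (2.1) holds with $p=4$, $C=1/4$ and $w=(1-t)x+ty$. A related inequality appears in [12].

Since left translations are affine isometries, we may assume that $z$ is the identity. Let $x=(v,s)$ and $y=(v+h,s+\sigma)$, and write $u=v+th$, $\langle u,h\rangle=\xi+i\eta$ and $\tau=t(1-t)$. Expanding the squares gives

$$(1-t)N(x)+tN(y)-N(w)=\tau\Big[\sigma^2+2|u|^2|h|^2+\tau|h|^4+\big(2\xi+(1-2t)|h|^2\big)^2\Big].$$

We have $|u|^2|h|^2\ge\xi^2+\eta^2$, and $2\xi^2+(2\xi+c)^2\ge c^2/3$ for every real $c$. Hence the bracket is at least

$$\sigma^2+2\eta^2+\frac{1-\tau}{3}|h|^4\ \ge\ \frac13(\sigma-2\eta)^2+\frac14|h|^4\ \ge\ \frac14d(x,y)^4.$$

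*Remark* 2.4. The group $\mathbb H(\mathbb C)$ has no barycenter map $\beta$ which is Lipschitz for a Wasserstein distance $W_r$, $1\le r<\infty$, so it is not covered by [15, 21]. Indeed, such a map would extend by continuity to compactly supported measures. Let $U$ be uniform on $[-\pi,\pi]$. For $z=|z|e^{i\theta}$ in the unit disc, let $\nu_z$ be the law on $\mathbb R/2\pi\mathbb Z$ of

$$U+\operatorname{Im}(ze^{-iU})\quad\text{if }|z|\le\tfrac12,\qquad\theta+(2-2|z|)\big(U-\tfrac12\sin U\big)\quad\text{if }|z|\ge\tfrac12.$$

The map $z\mapsto\nu_z$ is Lipschitz for $W_r$, and $\nu_{e^{i\theta}}=\delta_\theta$. Thus every Lipschitz loop $\gamma$ would bound the Lipschitz disc $z\mapsto\beta(\gamma_*\nu_z)$, which is false in $\mathbb H(\mathbb C)$ (see [7]).

For $1\le q\le2$, a normed space $X$ is *$q$-uniformly smooth with parameter $S$* if

$$(1-t)\|z-tk\|^q+t\|z+(1-t)k\|^q\le\|z\|^q+St(1-t)\|k\|^q \tag{2.2}$$

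for all $z,k\in X$ and $t\in[0,1]$. This is the reverse of the inequality (2.1).

**Example 2.5.** Hilbert spaces satisfy (2.2) with $q=2$ and $S=1$. For $2\le r<\infty$, the spaces $L^r$ and $\mathcal S_r$ satisfy it with $q=2$ and $S=r-1$. The case $t=1/2$ is proved in [3]. It says that $t\mapsto\|z+tk\|^2-St^2\|k\|^2$ is midpoint concave, and so it gives (2.2) for all $t$. For $1<q\le2$, the space $L^q$ is $q$-uniformly smooth [25]. Every normed space satisfies (2.2) with $q=1$ and $S=2$.

## 3. Extension from uniformly smooth spaces

We start from the minimization principle behind the $p$-resolvent (cf. [24] and [4, Proposition 3.1 and Lemma 3.3]).

**Proposition 3.1.** *Let $\varphi:M\to(-\infty,\infty]$ be lower semicontinuous, bounded below and not identically $\infty$. Suppose that for all $x,y\in M$ and $t\in(0,1)$ there is $w\in M$ with*

$$\varphi(w)\le(1-t)\varphi(x)+t\varphi(y)-Ct(1-t)d(x,y)^p.$$

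*Then $\varphi$ has a unique minimizer $y_0$, and $\varphi(y)\ge\varphi(y_0)+Cd(y,y_0)^p$ for all $y\in M$.*

*Proof.* Taking $t=1/2$, we see that a minimizing sequence is Cauchy. Its limit $y_0$ is a minimizer. Taking $x=y_0$ and using $\varphi(w)\ge\varphi(y_0)$, we get $\varphi(y)-\varphi(y_0)\ge C(1-t)d(y,y_0)^p$. Letting $t\to0$ gives the inequality, and with it uniqueness. □

We first treat Hilbert domains. This case is contained in Theorem 3.5, but it has a short proof which shows the role of the resolvent.

**Theorem 3.2.** *Let $M$ satisfy the $2$-semiparallelogram law with parameter $C$, and let $A$ be a nonempty subset of a real Hilbert space $H$. Then every $1$-Lipschitz map $f:A\to M$ has a $C^{-1/2}$-Lipschitz extension $F:H\to M$.*

*Proof.* Give $M\times H$ the complete metric $(Cd(y,y')^2+\|m-m'\|^2)^{1/2}$. For $x\in H$ put

$$G_x(y,m)=\sup_{a\in A}\big\{d(y,f(a))^2-\|m-a\|^2\big\}+2\|m-x\|^2.$$

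This function is lower semicontinuous. For $b\in A$ we have

$$G_x\ge-2\|x-b\|^2,\qquad G_x(f(b),b)=2\|x-b\|^2.$$

Moreover, $2\|m-x\|^2-\|m-a\|^2$ is the sum of $\|m\|^2$ and an affine function of $m$. By (1.1) and (2.1), Proposition 3.1 therefore applies to $G_x$ with exponent $2$ and parameter $1$. Denote the minimizer by $(F(x),m_x)$.

For $b\in A$ we have $G_b(y,m)\ge d(y,f(b))^2+\|m-b\|^2$ and $G_b(f(b),b)=0$. Hence $F(b)=f(b)$.

Now apply the inequality of Proposition 3.1 to $G_x$ at $(F(x'),m_{x'})$ and to $G_{x'}$ at $(F(x),m_x)$, and add the results. The suprema cancel, and we obtain

$$2Cd(F(x),F(x'))^2+2\|m_x-m_{x'}\|^2\le4\langle m_x-m_{x'},x-x'\rangle.$$

The right side is at most $2\|m_x-m_{x'}\|^2+2\|x-x'\|^2$, which proves the theorem. □

In this proof $m_x$ is the resolvent $J^\varphi_{1/2}(2x)$ of the convex function

$$\varphi(m)=\inf_{y\in M}\sup_{a\in A}\big\{d(y,f(a))^2+2\langle m,a\rangle-\|a\|^2\big\}.$$

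The argument uses both the convexity and the smoothness of $\|m\|^2$. To use smoothness alone, we pass to a maximization over random variables.

From now on $M$ satisfies the $p$-semiparallelogram law with parameter $C$, and **all random variables take finitely many values**. For an $M$-valued random variable $Y$, Proposition 3.1 applies to $z\mapsto\mathbb E\,d(z,Y)^p$. We denote the minimizer by $\operatorname{bar}(Y)$ and the minimum by $\operatorname{Var}(Y)$. This gives the well-known variance inequality [9, 18, 24]

$$\mathbb E\,d(z,Y)^p\ge\operatorname{Var}(Y)+Cd(z,\operatorname{bar}(Y))^p,\qquad z\in M. \tag{3.1}$$

Let $X$ be $q$-uniformly smooth with parameter $S$, let $A\subseteq X$ be nonempty, and let $f:A\to M$ satisfy

$$d(f(a),f(b))^p\le\|a-b\|^q,\qquad a,b\in A. \tag{3.2}$$

For an $X$-valued random variable $P$ put

$$T(P)=\sup_{z\in X}\big\{\mathbb E\|z+P\|^q-\|z\|^q\big\}.$$

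A *splitting at* $x\in X$ is a random variable $\sigma=(a,P,R)$ with values in $A\times X\times X$ such that

$$a-x=\tfrac12(P+R),\qquad\mathbb EP=0,\qquad T(P)<\infty.$$

Its *center* and its *value* are

$$y(\sigma)=\operatorname{bar}(f(a)),\qquad\Phi(\sigma)=\operatorname{Var}(f(a))-\tfrac12T(P)-\tfrac12\mathbb E\|R\|^q.$$

Let $\Psi(x)$ be the supremum of $\Phi(\sigma)$ over all splittings at $x$.

**Lemma 3.3.** *For all $x\in X$ and $b\in A$ we have $|\Psi(x)|\le2^{q-1}\|x-b\|^q$.*

*Proof.* The constant splitting $(b,0,2(b-x))$ has value $-2^{q-1}\|x-b\|^q$, which gives the lower bound.

For any splitting $\sigma=(a,P,R)$ at $x$ we have $a-b=\frac12\big(2(x-b)+P\big)+\frac12R$. By (3.2) and the convexity of $\|\cdot\|^q$,

$$\begin{aligned}\operatorname{Var}(f(a))&\le\mathbb E\,d(f(b),f(a))^p\le\tfrac12\mathbb E\|2(x-b)+P\|^q+\tfrac12\mathbb E\|R\|^q\\&\le2^{q-1}\|x-b\|^q+\tfrac12T(P)+\tfrac12\mathbb E\|R\|^q.\end{aligned}$$

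This is the upper bound. □

The next lemma is the main step. If two splittings exchange part of their mass, the convexity of $M$ makes the variances increase, while the smoothness of $X$ controls the other terms. Put

$$\kappa(t)=\big(t^{-1/(p-1)}+(1-t)^{-1/(p-1)}\big)^{1-p},\qquad0<t<1.$$

Then $\kappa(t)/t\to1$ as $t\to0$. The triangle inequality and Hölder's inequality give

$$(1-t)d(z,y)^p+td(z,y')^p\ge\kappa(t)d(y,y')^p,\qquad y,y',z\in M. \tag{3.3}$$

**Lemma 3.4.** *Let $\sigma$ and $\sigma'$ be splittings at $x$ and $x'$, respectively. Then for every $t\in(0,1)$,*

$$\begin{aligned}2C\kappa(t)\,d(y(\sigma),y(\sigma'))^p\le{}&\big[\Psi(x)-\Phi(\sigma)\big]+\big[\Psi(x')-\Phi(\sigma')\big]\\&+2St(1-t)^{1-q}\|x-x'\|^q.\end{aligned} \tag{3.4}$$

*Proof.* Write $\sigma=(a,P,R)$ and $\sigma'=(a',P',R')$, and put

$$k=\frac{x'-x}{1-t},\qquad e=St(1-t)\|k\|^q=St(1-t)^{1-q}\|x-x'\|^q.$$

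Using an independent coin, define

$$\sigma_1=(a_1,P_1,R_1)=\begin{cases}(a,\ P-tk,\ R+tk)&\text{with probability }1-t,\\(a',\ P'+(1-t)k,\ R'+(1-t)k)&\text{with probability }t,\end{cases}$$

$$\sigma_2=(a_2,P_2,R_2)=\begin{cases}(a',\ P'+tk,\ R'-tk)&\text{with probability }1-t,\\(a,\ P-(1-t)k,\ R-(1-t)k)&\text{with probability }t.\end{cases}$$

Then $\mathbb EP_1=\mathbb EP_2=0$. Since $(1-t)k=x'-x$, we also have $a_1-x=\frac12(P_1+R_1)$ and $a_2-x'=\frac12(P_2+R_2)$.

For $z\in X$, the definition of $T$ and (2.2) give

$$\begin{aligned}\mathbb E\|z+P_1\|^q&\le(1-t)\big(T(P)+\|z-tk\|^q\big)+t\big(T(P')+\|z+(1-t)k\|^q\big)\\&\le(1-t)T(P)+tT(P')+\|z\|^q+e.\end{aligned}$$

The same estimate holds for $P_2$, with $P$ and $P'$ interchanged. Therefore

$$T(P_1)+T(P_2)\le T(P)+T(P')+2e. \tag{3.5}$$

In particular, $\sigma_1$ is a splitting at $x$ and $\sigma_2$ is a splitting at $x'$.

For the third components, we group the terms according to the splitting from which they come. By (2.2), applied with $-k$ and with $k$,

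$$\begin{aligned}\mathbb E\|R_1\|^q+\mathbb E\|R_2\|^q={}&\mathbb E\big[(1-t)\|R+tk\|^q+t\|R-(1-t)k\|^q\big]\\&+\mathbb E\big[(1-t)\|R'-tk\|^q+t\|R'+(1-t)k\|^q\big]\\\le{}&\mathbb E\|R\|^q+\mathbb E\|R'\|^q+2e.\end{aligned} \tag{3.6}$$

Finally, put $D=d(y(\sigma),y(\sigma'))$. For every $z\in M$, (3.1) and (3.3) give

$$\begin{aligned}\mathbb E\,d(z,f(a_1))^p&=(1-t)\mathbb E\,d(z,f(a))^p+t\,\mathbb E\,d(z,f(a'))^p\\&\ge(1-t)\operatorname{Var}(f(a))+t\operatorname{Var}(f(a'))+C\kappa(t)D^p.\end{aligned}$$

Minimizing over $z$ and adding the corresponding estimate for $a_2$, we obtain

$$\operatorname{Var}(f(a_1))+\operatorname{Var}(f(a_2))\ge\operatorname{Var}(f(a))+\operatorname{Var}(f(a'))+2C\kappa(t)D^p. \tag{3.7}$$

By (3.5)–(3.7),

$$\Psi(x)+\Psi(x')\ge\Phi(\sigma_1)+\Phi(\sigma_2)\ge\Phi(\sigma)+\Phi(\sigma')+2C\kappa(t)D^p-2e,$$

which is (3.4). □

**Theorem 3.5.** *Let $M$ be a complete metric space which is $p$-uniformly convex with parameter $C$, or more generally satisfies the $p$-semiparallelogram law with parameter $C$. Let $X$ be a $q$-uniformly smooth normed space with parameter $S$, and let $A\subseteq X$. If $f:A\to M$ satisfies $d(f(a),f(b))\le L\|a-b\|^{q/p}$ for all $a,b\in A$, then $f$ has an extension $F:X\to M$ such that*

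$$d(F(x),F(x'))\le(S/C)^{1/p}L\,\|x-x'\|^{q/p},\qquad x,x'\in X.$$

*Proof.* We may assume that $A\ne\emptyset$ and $L>0$. Multiplying the norm by $L^{p/q}$ does not change $S$, so we may also assume (3.2).

Fix $x\in X$. By Lemma 3.3, $\Psi(x)$ is finite. Choose splittings $\sigma_n$ at $x$ with $\Phi(\sigma_n)\to\Psi(x)$. By (3.4) with $x'=x$ and $t=1/2$, the centers $y(\sigma_n)$ form a Cauchy sequence, and its limit does not depend on the choice of the $\sigma_n$. We define $F(x)$ to be this limit.

If $b\in A$, then $\Psi(b)=0$ by Lemma 3.3, and this value is attained by the constant splitting $(b,0,0)$. Hence $F(b)=f(b)$.

Applying (3.4) to maximizing sequences at $x$ and $x'$ and passing to the limit, we get

$$C\kappa(t)\,d(F(x),F(x'))^p\le St(1-t)^{1-q}\|x-x'\|^q$$

for every $t\in(0,1)$. Dividing by $t$ and letting $t\to0$ completes the proof. □

*Remark* 3.6. (i) The exponent $q/p$ cannot be increased in general, as Naor [16] showed for $X=L^q$ and $M=L^p$ with $1<q\le2\le p$.

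(ii) The constant $C^{-1/2}$ in Theorem 3.2 is optimal for every $C$, already for $H=\mathbb R$. Let $h(u)=u^2$ for $0\le u\le1$ and $h(u)=2u-1$ for $u\ge1$, and put $\psi(u)=u^2+(C^{-1}-1)h(u)$. Since $\psi$ increases and $\psi(u)/u^2$ does not increase, $d(s,s')=\psi(|s-s'|)^{1/2}$ is a metric on $M=\mathbb R$, and it is complete. Since $h(|\cdot|)$ is convex and $C\psi(u)\le u^2$, (2.1) holds with $p=2$ and $w=(1-t)x+ty$. The Lipschitz constant of the inclusion of $\{0,n\}$ in $M$ tends to $1$ as $n\to\infty$. But $d(s,s')=C^{-1/2}|s-s'|$ for $|s-s'|\le1$, so every extension to $\mathbb R$ has Lipschitz constant at least $C^{-1/2}$. For $C<1$ this space is not geodesic, and we do not know the optimal constant among geodesic spaces.

(iii) Once $L$ is fixed, the extension involves no choices. Consequently, if a group acts by affine isometries on $X$ preserving $A$, acts by isometries on $M$, and $f$ is equivariant, then $F$ is equivariant.

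For $p=q=2$ and $S=C=1$, Theorem 3.5 gives Kirszbraun's theorem and its version for CAT(0) targets [11]. The next corollary contains the bound conjectured in [17].

**Corollary 3.7.** *Let $1<s\le2\le r<\infty$. Every $L$-Lipschitz map from a subset of $L^r$ or $\mathcal S_r$ into $L^s$, $\mathcal S_s$ or $\Delta_s$ extends to the whole space with Lipschitz constant at most*

$$\sqrt{\frac{r-1}{s-1}}\;L.$$

*Proof.* Apply Theorem 3.5 with Examples 2.2 and 2.5. □

**Corollary 3.8.** *Let $M$ be a complete $2$-uniformly convex metric space with parameter $C$.*

(i) *For every $n\ge0$, each $L$-Lipschitz map from the unit sphere of $\mathbb R^{n+1}$ into $M$ has a $C^{-1/2}L$-Lipschitz extension to the unit ball. Thus $M$ is Lipschitz $n$-connected for all $n$.*

(ii) *Every closed curve of length $\ell$ in $M$, parametrized with constant speed, bounds a Lipschitz disc of Hausdorff area at most $\pi\ell^2/(16C)$.*

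(iii) *If $M$ has finite Nagata dimension, then $M$ is an absolute Lipschitz retract.*

*Proof.* Part (i) is a case of Theorem 3.5. In (ii), the curve is $\ell/4$-Lipschitz for the Euclidean distance on the unit circle. By (i) it has an $\ell/(4\sqrt C)$-Lipschitz extension to the unit disc, and the area bound follows. Part (iii) follows from (i), since a complete Lipschitz $n$-connected space of Nagata dimension at most $n$ is an absolute Lipschitz retract [10]. □

**Corollary 3.9.** *Let $\Gamma$ be a finitely generated group which is quasi-isometric to a complete $p$-uniformly convex metric space $M$. Then $\Gamma$ is finitely presented and its Dehn function is $O(n^p)$. In particular, it is at most quadratic if $p=2$.*

*Proof.* Let $\phi:\Gamma\to M$ be a quasi-isometry with quasi-inverse $\chi$. Since word distances are integers, $\phi$ is Lipschitz.

Let $g_0,\dots,g_n=g_0$ be a loop in the Cayley graph, and put $N=\lceil n^{p/2}\rceil$. List the lattice points on the boundary of $[0,N]^2$ in cyclic order as $z_0,\dots,z_{4N}=z_0$, and label $z_j$ by $g_{\lfloor jn/(4N)\rfloor}$. Two of these points at cyclic distance $m\in[1,2N]$ are at Euclidean distance at least $m/2$. Their labels are at word distance at most $1+mn/(4N)\le2m^{2/p}$.

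Hence the composition of the labelling with $\phi$ is $2/p$-Hölder, with a constant independent of the loop. Extend it to a map $F:\mathbb R^2\to M$ by Theorem 3.5, and label each interior lattice point $z$ by $\chi(F(z))$. Adjacent lattice points now have labels at distance at most a constant $c$ independent of the loop. The loop is therefore filled by $N^2=O(n^p)$ loops of length at most $4c$. □

## 4. Extension from spaces of Markov type

Let $q\ge1$. A metric space $(X,\rho)$ has *Markov type $q$ with constant $K$* [2] if

$$\sum_{i,j}\pi_i(Q^n)_{ij}\,\rho(x_i,x_j)^q\le K^qn\sum_{i,j}\pi_iQ_{ij}\,\rho(x_i,x_j)^q \tag{4.1}$$

for all $n\ge1$, all finite families of points $x_i\in X$ and numbers $\pi_i>0$, and all stochastic matrices $Q$ with $\pi_iQ_{ij}=\pi_jQ_{ji}$. Trees and hyperbolic groups have Markov type $2$ [17], and so do Alexandrov spaces of nonnegative curvature, with $K=1+\sqrt2$ [22].

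Fix such a space $X$, a subset $A$, a point $a_0\in A$, and a map $f:A\to M$ with

$$d(f(a),f(b))^p\le\rho(a,b)^q,\qquad a,b\in A. \tag{4.2}$$

We record two consequences of (3.1). If $y=\operatorname{bar}(Y)$, $y'=\operatorname{bar}(Y')$ and $o\in M$, then

$$Cd(o,y)^p\le\mathbb E\,d(o,Y)^p,\qquad2Cd(y,y')^p\le\mathbb E\,g(Y)-\mathbb E\,g(Y'), \tag{4.3}$$

where $g=d(y',\cdot)^p-d(y,\cdot)^p$. In particular, the barycenter of a distribution on a fixed finite set depends continuously on the probabilities.

Let $V\subseteq X$ be a finite set containing $a_0$ and at least one other point, and put $B=V\cap A$. Given weights $w_{ij}=w_{ji}>0$ for distinct $i,j\in V$, put $w_{ii}=0$ and

$$\Delta u(i)=\sum_{j\in V}w_{ij}\big(u(j)-u(i)\big).$$

For $b\in B$, let $u_b:V\to\mathbb R$ be the solution of

$$u_b=\mathbf 1_{\{b\}}\ \text{ on }B,\qquad\Delta u_b=0\ \text{ on }V\setminus B.$$

By the maximum principle this linear system has a unique solution, with $u_b\ge0$ and $\sum_bu_b=1$. The solution depends continuously on the weights.

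Let $y_i$ be the barycenter of the random variable which equals $f(b)$ with probability $u_b(i)$. Then $y_i$ also depends continuously on the weights, and $y_a=f(a)$ for $a\in B$. For distinct $a,b\in B$ put

$$\widehat w_{ab}=\Delta u_b(a)=\sum_jw_{aj}u_b(j)\ge0.$$

Sums over $i,j$ and over $a\ne b$ below run over ordered pairs in $V$ and in $B$, respectively.

**Lemma 4.1.** *We have*

$$C\sum_{i,j}w_{ij}\,d(y_i,y_j)^p\le\sum_{a\ne b}\widehat w_{ab}\,d(f(a),f(b))^p.$$

*Proof.* Put $\ell_b(i)=d(y_i,f(b))^p$. By (3.1),

$$Cd(y_i,y_j)^p\le\sum_bu_b(j)\big(\ell_b(i)-\ell_b(j)\big).$$

Multiply by $w_{ij}$ and sum over $i,j$. By the symmetry of the weights, the right side becomes

$$\sum_b\sum_{i,j}w_{ij}\,\ell_b(i)\big(u_b(j)-u_b(i)\big)=\sum_b\sum_i\ell_b(i)\,\Delta u_b(i).$$

The terms with $i\notin B$ or $i=b$ vanish, and the remaining terms give the assertion. □

The next lemma is a form of Ball's Markov chain estimate [2].

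**Lemma 4.2.** *We have*

$$\sum_{a\ne b}\widehat w_{ab}\,\rho(a,b)^q\le K^q\sum_{i,j}w_{ij}\,\rho(i,j)^q.$$

*Proof.* For $N\ge1$ let $\pi_i=N$ on $B$ and $\pi_i=1/N$ on $V\setminus B$, and let $\Pi$ be the diagonal matrix with these entries. For small $\delta>0$, the matrix $Q=I+\delta\Pi^{-1}\Delta$ is stochastic, and $\pi_iQ_{ij}=\delta w_{ij}$ for $i\ne j$. The matrix

$$G=\sum_{n\ge0}\delta(1+\delta)^{-n-1}Q^n$$

is stochastic and satisfies $(\Pi-\Delta)G=\Pi$. Since $\sum_nn\delta(1+\delta)^{-n-1}=1/\delta$, (4.1) gives

$$\sum_{i,j}\pi_iG_{ij}\,\rho(i,j)^q\le K^q\sum_{i,j}w_{ij}\,\rho(i,j)^q. \tag{4.4}$$

Fix $b\in B$ and put $v(i)=G_{ib}$. Then $0\le v\le1$ and

$$\pi_i\big(v(i)-\mathbf 1_{\{b\}}(i)\big)=\Delta v(i).$$

As $N\to\infty$, it follows that $v\to\mathbf 1_{\{b\}}$ on $B$ and $\Delta v\to0$ on $V\setminus B$. Hence $v\to u_b$. For $a\in B\setminus\{b\}$ we get $\pi_aG_{ab}=\Delta v(a)\to\widehat w_{ab}$. Dropping the other terms on the left of (4.4) and passing to the limit proves the lemma. □

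**Lemma 4.3.** *Suppose that $f$ maps bounded sets to relatively compact sets, and let $D<\infty$. Then the points $\operatorname{bar}(f(a))$, where $a$ ranges over the $A$-valued random variables with $\mathbb E\rho(a_0,a)^q\le D$, form a relatively compact subset of $M$.*

*Proof.* Put $o=f(a_0)$, $Y=f(a)$ and $Z=\rho(a_0,a)^{q/p}$. Then $d(o,Y)\le Z$ and $\mathbb EZ^p\le D$.

Fix $r\ge1$ and $\delta\in(0,1]$, and choose a finite $\delta$-net $\mathcal N$ in the image under $f$ of $\{b\in A:\rho(a_0,b)^{q/p}\le r\}$. If $Z\le r$, let $Y'$ be a point of $\mathcal N$ within distance $\delta$ of $Y$. Otherwise let $Y'=o$.

Write $c$ for constants depending only on $p$, $C$ and $D$. By (4.3), the points $y=\operatorname{bar}(Y)$ and $y'=\operatorname{bar}(Y')$ lie within distance $c$ of $o$. Hence the function $g$ in (4.3) satisfies $|g(z)|\le c(1+d(o,z))^{p-1}$, and it is $cr^{p-1}$-Lipschitz on the ball of radius $r+1$ about $o$. Therefore

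$$d(y,y')^p\le cr^{p-1}\delta+c\,\mathbb E\big[Z^{p-1}\mathbf 1_{\{Z>r\}}\big]\le c\big(r^{p-1}\delta+r^{-1}\big).$$

Choosing first $r$ and then $\delta$ makes this arbitrarily small, uniformly in $a$. The barycenters of the distributions on $\mathcal N\cup\{o\}$ form a compact set, being the continuous image of a simplex. So the set in question is totally bounded, and $M$ is complete. □

**Theorem 4.4.** *Let $M$ be a complete metric space satisfying the $p$-semiparallelogram law with parameter $C$. Let $(X,\rho)$ have Markov type $q$ with constant $K$, and let $A\subseteq X$. Suppose that $f:A\to M$ satisfies $d(f(a),f(b))\le L\rho(a,b)^{q/p}$ for all $a,b\in A$, and maps bounded sets to relatively compact sets. Then for every $\varepsilon>0$, $f$ has an extension $F:X\to M$ such that*

$$d(F(x),F(x'))\le(1+\varepsilon)(K^q/C)^{1/p}L\,\rho(x,x')^{q/p},\qquad x,x'\in X.$$

*Proof.* We may assume that $A\ne\emptyset$, that $X$ has at least two points, and, after rescaling $\rho$, that (4.2) holds. Choose $\eta>0$ with $(1+\eta)^2\le(1+\varepsilon)^p$, and put $K_1=(1+\eta)^2K^q$.

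We first work on a finite set $V$ as above. Let $\mathcal E$ be the set of its two-point subsets, and let $\Sigma$ be the simplex of probability vectors on $\mathcal E$. To $\lambda\in\Sigma$ we associate the positive weights

$$w_{ij}=\frac{\lambda_e+\eta/|\mathcal E|}{\rho(i,j)^q},\qquad e=\{i,j\}\in\mathcal E.$$

They satisfy $\sum_{i,j}w_{ij}\rho(i,j)^q=2(1+\eta)$.

Put $m_{ij}=\sum_bu_b(j)\rho(i,b)^q$ if $i\in B$, and $m_{ij}=0$ otherwise. Then

$$\sum_{i,j}w_{ij}m_{ij}=\sum_{a\ne b}\widehat w_{ab}\,\rho(a,b)^q.$$

The functions

$$s_e(\lambda)=\frac{2Cd(y_i,y_j)^p+\eta(m_{ij}+m_{ji})}{2\rho(i,j)^q},\qquad e=\{i,j\},$$

are nonnegative and continuous on $\Sigma$. By (4.2) and Lemmas 4.1 and 4.2,

$$\bar s(\lambda):=\sum_e\lambda_es_e(\lambda)\le\frac12\sum_{i,j}w_{ij}\big(Cd(y_i,y_j)^p+\eta m_{ij}\big)\le K_1.$$

To turn this bound on the average into a bound on every pair, we use Nash's map [19]. Put

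$$\theta_e(\lambda)=\max\{s_e(\lambda)-\bar s(\lambda),0\},\qquad\Theta(\lambda)=\sum_e\theta_e(\lambda).$$

By Brouwer's theorem, the self-map $\lambda\mapsto(\lambda+\theta(\lambda))/(1+\Theta(\lambda))$ of $\Sigma$ has a fixed point. At this point $\theta_e=\Theta\lambda_e$ for all $e$. If $\Theta>0$, then $s_e>\bar s$ whenever $\lambda_e>0$, which contradicts the definition of $\bar s$. Thus $\Theta=0$, and $s_e\le K_1$ for every $e$.

Using this fixed point, define $F_V(x)=y_x$ for $x\in V$, and put $F_V(x)=f(a_0)$ for $x\notin V$. Then $F_V=f$ on $V\cap A$, and for $x,x'\in V$ we have

$$Cd(F_V(x),F_V(x'))^p\le K_1\rho(x,x')^q,\qquad\sum_bu_b(x)\rho(a_0,b)^q\le\frac{2K_1}{\eta}\rho(a_0,x)^q.$$

By the second inequality and Lemma 4.3, for each $x\in X$ the points $F_V(x)$ lie in a compact set independent of $V$. Order the sets $V$ by inclusion. By Tychonoff's theorem, a subnet of $(F_V)$ converges pointwise to a map $F:X\to M$. This map extends $f$, and the first inequality gives the required bound. □

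*Remark* 4.5. The compactness assumption on $f$ holds automatically if closed balls are compact in $X$ or in $M$. Theorem 3.5 needs no such assumption. We do not know whether it can be removed from Theorem 4.4.

**Corollary 4.6.** *Let $X$ be a complete finite-dimensional Alexandrov space of nonnegative curvature, and let $M$ be a complete $2$-uniformly convex metric space with parameter $C$. Then every $L$-Lipschitz map from a subset of $X$ into $M$ has a $3C^{-1/2}L$-Lipschitz extension to $X$.*

*Proof.* Closed balls in $X$ are compact, and $X$ has Markov type $2$ with constant $1+\sqrt2<3$ [22]. Apply Theorem 4.4. □
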